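# Minimax confidence regions for high-dimensional models under an entropy condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a real parameter can be learned in a regression model when the nuisance function is only known to lie in a class of entropy $k$. In sparse generalized linear models, $k$ is of order $s\log p$. The answer is given by a variational problem for a single observation: the Hellinger separation of power means, of order $k/(k+1)$, of the densities in the model. Up to universal constants, its reciprocal is the sample size needed to distinguish two values of the parameter in the least favourable class. Neither the loss nor the expected loss has to be differentiable. The upper bound extends Le Cam's inequality for convex hypotheses to unions of $e^k$ convex sets, without the factor $k$ lost by a union bound. We derive corresponding bounds for the minimax length of confidence intervals. For smooth models with bounded likelihood ratios we obtain a dichotomy: root-$n$ inference is possible either up to $k$ of order $n$, or exactly when $k=\mathcal O(\sqrt n)$. In the Gaussian partially linear model the minimax length is $(2+o(1))k/n$ for $\sqrt{n\log n}\ll k\ll n$.

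**Keywords:** Entropy; Sparsity; Generalized linear model; Minimax confidence interval; Modulus of continuity

## 1 Introduction

In many regression problems one coefficient is of interest and the others form a high-dimensional nuisance. Confidence intervals for such a coefficient are available in many models, each time under some bound on the complexity of the nuisance. We ask, for a general model, which bound is needed and how long the intervals must be.

Suppose that a response $Y$ is related to a covariate $W$ and to further covariates $x\in\mathbb R^p$ through the index $\theta W+g(x)$. In a sparse generalized linear model, $g(x)=x^T\beta$ and $\beta$ has at most $s$ non-zero entries. For smooth losses, bias correction of the Lasso gives intervals for $\theta$ of length $n^{-1/2}$ when $s\log p=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Orthogonal scores play the same role for quantile regression and for general nuisance estimators (Belloni et al., 2019; Chernozhukov et al., 2018).

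Janková and van de Geer (2016) replace smoothness of the loss by smoothness of the expected loss and an entropy bound of order $s\log p$. Their sparsity conditions are stronger: roughly $s^3\log^2p=o(n)$, and $s^5\log^3p=o(n)$ for the absolute loss. They attribute the difference to non-differentiability and to estimation of the nuisance score, and observe that more general models cost more. This raises the question of what an entropy condition really allows.

Minimax lower bounds under sparsity have been obtained model by model; see Cai and Guo (2017), Cai et al. (2023), Sun and Xia (2025) and Xie and Huang (2026). Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show, for particular smooth functionals, that first-order bias correction is optimal when the nuisance ranges over a whole ball around a pilot estimate. Such a ball is much richer than a sparse class.

For convex models there is a general theory. The Hellinger distance for one observation governs testing (Le Cam, 1986; Birgé, 1983), and its modulus of continuity governs estimation of linear functionals (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). A model with a nuisance of entropy $k$ is typically a union of $e^k$ convex sets. The general results for such unions use a union bound and lose a factor $k$ in the sample size (Cai and Low, 2004; Juditsky and Nemirovski, 2020). In sparse regression this gives the length $\sqrt{s\log p/n}$, so the entire gain from bias correction is missed.

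### 1.1 Contributions

We give a general theory that retains this gain.

1. Theorem 2.1 determines the sample size needed for testing, up to universal constants and without regularity conditions. Theorem 2.2 gives the exact threshold when $k$ is proportional to $n$.
2. Theorem 2.3 bounds the minimax length of confidence intervals from both sides. Theorem 2.4 shows that sparse linear classes are least favourable when likelihood ratios are bounded.
3. Theorem 3.1 shows that the condition $s\log p=\mathcal O(\sqrt n)$ is necessary and sufficient in every smooth model with bounded likelihood ratios, unless the model has exactly unbiased estimating functions.

The main new tool is the inequality in Theorem 4.1. The power means in it are those of Gallager (1965), and its proof adapts Le Cam's tensorization argument. The lower bounds use the soft covering lemma (Wyner, 1975; Han and Verdú, 1993; Cuff, 2013). Weinberger and Merhav (2017) study a related problem, testing between two channels fed by an unknown codeword, for random and well-chosen codes. Here the upper bound must hold for every code.

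### 1.2 Organization of the paper

Section 2 contains the model and the main results. Section 3 treats smooth models, and Section 4 gives the inequality for general models. Examples are in Section 5 and conclusions in Section 6. All proofs are in Appendix A.

### 1.3 Notation

Densities are taken with respect to a $\sigma$-finite measure $\mu$, and $\|\cdot\|$ is the $L_2(\mu)$-norm. We write $H(q,q')=\|\sqrt q-\sqrt{q'}\|$, and $\mathrm{TV}$ denotes total variation distance. For $g=(g_1,\dots,g_n)$ let $\|g\|_n^2=\sum_i|g_i|^2/n$. The covering number $N(\delta,\mathcal G,\|\cdot\|_n)$ uses centres in $\mathcal G$. Tests and intervals may be randomized. The *risk* of a test is the sum of its maximal errors of the two kinds. Positive constants $c,C,n_0$ depend only on the model for one observation and on the confidence level.

## 2 High-dimensional generalized linear models

We condition on the nuisance covariates $x_1,\dots,x_n$ and identify a nuisance function with its values $g_i=g(x_i)$. Let $\Theta$ be a compact interval of length $|\Theta|>0$ and let $\mathcal U\subset\mathbb R^d$. For each $(\theta,u)\in\Theta\times\mathcal U$ we are given a non-empty set $\mathcal Q_{\theta,u}$ of densities. For a known class $\mathcal G\subset\mathcal U^n$, the model is
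$$Z_1,\dots,Z_n\text{ independent},\qquad Z_i\sim q_i\in\mathcal Q_{\theta,g_i},\qquad\theta\in\Theta,\quad g\in\mathcal G.\tag{1}$$
The choice of $q_i$ within $\mathcal Q_{\theta,g_i}$ is unknown and may vary arbitrarily with $i$.

**Example 2.1 (Generalized linear models).** Let $Z=(W,Y)$ and $g_i=x_i^T\beta$. Let $w(y,t)$ be a sub-derivative of a loss function. Given a convex set of laws of $Z$, let $\mathcal Q_{\theta,u}$ consist of those that satisfy
$$\mathbb E[w(Y,\theta W+u)\mid W]=0 .$$
This set is convex. The quadratic, quantile, Huber and logistic losses are included. If the regression of $W$ on $x$ is also assumed sparse, we add it as a second component of $g$. A fully specified likelihood corresponds to sets $\mathcal Q_{\theta,u}$ with one element.

### 2.1 Methodology: Power mixtures

A *prior on* $T\subset\Theta$ is a finitely supported distribution $\pi$ of a triple $(\theta,u,q)$ with $\theta\in T$ and $q\in\mathcal Q_{\theta,u}$. It concerns one observation only. For $\varepsilon\ge0$ define
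$$\bar q_\pi=\mathbb E_\pi q,\qquad m_{\pi,\varepsilon}=\big(\mathbb E_\pi\,q^{1/(1+\varepsilon)}\big)^{1+\varepsilon}.$$
By Jensen's inequality, $m_{\pi,\varepsilon}\le\bar q_\pi$. The central quantity is
$$D_\varepsilon(\pi_0,\pi_1)=1-\int\sqrt{m_{\pi_0,\varepsilon}\,m_{\pi_1,\varepsilon}}\,d\mu,\qquad D_\varepsilon(\theta_0,\theta_1)=\inf_{\pi_0,\pi_1}D_\varepsilon(\pi_0,\pi_1),$$
where $\pi_j$ ranges over the priors on $\{\theta_j\}$.

To interpret it, introduce the Hellinger variance and the mutual information of a prior:
$$V(\pi)=\mathbb E_\pi\big\|\sqrt q-\mathbb E_\pi\sqrt q\big\|^2,\qquad I(\pi)=\mathbb E_\pi\int q\log(q/\bar q_\pi)\,d\mu .$$

**Lemma 2.1.** *Let $0<\varepsilon\le1$ and $H=H(\bar q_{\pi_0},\bar q_{\pi_1})$. Then*
$$\tfrac12\max\big\{H^2,\ \varepsilon V(\pi_0)+\varepsilon V(\pi_1)\big\}\le D_\varepsilon(\pi_0,\pi_1)\le2\big\{H^2+\varepsilon I(\pi_0)+\varepsilon I(\pi_1)\big\}.$$

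Thus an observation can be useful in two ways. It may separate the two mixtures, or it may carry information about the nuisance. Only $k$ nats of the latter exist, which suggests the choice $\varepsilon=1/k$. Russo and Van Roy (2016) use a similar accounting in bandit problems.

### 2.2 Main theoretical results

#### 2.2.1 Model assumptions

- **(A1)** (Convexity) Each $\mathcal Q_{\theta,u}$ is convex.
- **(A2)** (Continuity) For all $q\in\mathcal Q_{\theta,u}$ and all $(\theta',u')$ there is $q'\in\mathcal Q_{\theta',u'}$ with $\mathrm{TV}(q,q')\le K(|\theta-\theta'|+|u-u'|)$.
- **(A3)** (Bounded likelihood ratios) $\mu$ is a probability measure, and $1/K\le q\le K$ for all densities in the model.

Condition (A1) is assumed throughout. Condition (A2) serves only for discretization and allows densities with jumps. Conditions (A2) and (A3) are used only where stated.

#### 2.2.2 Main results for tests

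Fix $\theta_0,\theta_1$. Let $R(n,k)$ be the supremum, over all classes with $|\mathcal G|\le e^k$, of the minimal risk for testing $\theta=\theta_0$ against $\theta=\theta_1$ in model (1).

**Theorem 2.1.** *Let $k\ge20$ and $D=D_{1/k}(\theta_0,\theta_1)$. For every $n$,*
$$1-\sqrt{2nD}-6nD-3e^{-k/4}\ \le\ R(n,k)\ \le\ e^{1-nD}.$$
*In particular, $R(n,k)>3/4$ if $nD\le1/100$, and $R(n,k)<1/20$ if $nD\ge4$.*

The required sample size is therefore of order $1/D_{1/k}(\theta_0,\theta_1)$, with constants that do not depend on the model. When $k$ is proportional to $n$ there is a sharp threshold.

**Theorem 2.2.** *Assume (A3), and suppose that the sets $\mathcal A_j=\bigcup_u\mathcal Q_{\theta_j,u}$ are compact in $L_2(\mu)$. Let $\mathcal S$ be the set of pairs $(I(\pi_0),I(\pi_1))$, where $\pi_j$ is a Borel probability measure on $\mathcal A_j$ and $\bar q_{\pi_0}=\bar q_{\pi_1}$. Put*
$$\kappa^*=\inf\{\max(r_0,r_1):(r_0,r_1)\in\operatorname{conv}\mathcal S\},\qquad\inf\emptyset=\infty .$$
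*Suppose $k/n\to\kappa\in(0,\infty)$. Then $R(n,k)\to0$ if $\kappa<\kappa^*$, and $R(n,k)\to1$ if $\kappa>\kappa^*$.*

#### 2.2.3 Main results for confidence intervals

Fix $0<\alpha\le1/3$. The minimax length for a class $\mathcal G$ is the infimum of the lengths of fixed-length intervals that cover $\theta$ with probability at least $1-\alpha$ throughout model (1). Let $L(n,k)$ be its supremum over all classes that satisfy the entropy condition
$$\log N(n^{-3},\mathcal G,\|\cdot\|_n)\le k.\tag{2}$$
Define the modulus
$$\omega_k(h)=\sup\{|\theta_1-\theta_0|:D_{1/k}(\theta_0,\theta_1)\le h\}.$$
Two variants are convenient in calculations. In both we require $H^2(\bar q_{\pi_0},\bar q_{\pi_1})\le h$, and an empty supremum is zero.

- $\omega^-(h,v)$ is the supremum of $|\theta_1-\theta_0|$ over priors $\pi_j$ on $\{\theta_j\}$ with $I(\pi_j)\le v$.
- $\omega^+(h,v)$ is the supremum of the $\Delta$ for which, for some $t$, there are priors $\pi_0$ on $\Theta\cap[t-2\Delta,t]$ and $\pi_1$ on $\Theta\cap[t+\Delta,t+2\Delta]$ with $V(\pi_j)\le v$.

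**Theorem 2.3.** *Assume (A2). For $n\ge n_0$ and $k\ge\log n$,*
$$\omega_k\Big(\frac cn\Big)\le L(n,k)\le\omega_k\Big(\frac{4\log n}n\Big)+2n^{-3},\tag{3}$$
$$\omega^-\Big(\frac cn,\frac{ck}n\Big)\le L(n,k)\le2\sup_{l\ge0}2^{-l}\,\omega^+\Big(\frac{C(1+l)}n,\frac{Ck}n\Big)+4n^{-3}.\tag{4}$$

The two sides of (3) involve the same modulus, at arguments that differ by a logarithmic factor. The bounds in (4) avoid this factor.

#### 2.2.4 Sparse classes

Let $\mathcal U\subset[-K,K]^d$. For a design $x_1,\dots,x_n\in[-K,K]^p$, the *sparse class* consists of all $g\in\mathcal U^n$ of the form $g_i=B^Tx_i$, where $B\in[-1,1]^{p\times d}$ has at most $s$ non-zero entries in each column. Let $L_{\rm sp}(n,s,p)$ be the supremum of its minimax length over all designs.

**Theorem 2.4.** *Assume (A2) and (A3). Let $p\ge n\ge n_0$, $1\le s\le p^{1/3}$ and $k=s\log p$. Then (3) and (4) hold with $L_{\rm sp}(n,s,p)$ in place of $L(n,k)$.*

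The upper bounds need no compatibility or eigenvalue condition on the design.

## 3 The sparsity threshold in smooth models

Let $\mathcal Q_{\theta,u}=\{q_\vartheta\}$, where $\vartheta=(\theta,u)$, and let $\mathcal U$ be compact and convex. We make the following assumptions.

- **(B1)** (Identifiability) $K^{-1}|\vartheta-\vartheta'|\le\|q_\vartheta-q_{\vartheta'}\|\le K|\vartheta-\vartheta'|$.
- **(B2)** (Smoothness) The map $\vartheta\mapsto q_\vartheta\in L_2(\mu)$ has a derivative that is Hölder continuous with exponent $\gamma\in(0,1]$. We also allow $\gamma=0$, meaning that nothing is assumed.

Let $\mathcal N_\theta$ be the closed linear span of all differences $q_{\theta,u'}-q_{\theta,u}$, and put
$$J_*=\inf_{\theta,u}\operatorname{dist}\big(\partial_\theta q_{\theta,u},\mathcal N_\theta\big).$$
Then $J_*>0$ means that there are estimating functions, uniformly informative about $\theta$, whose mean is exactly zero for *every* value of the nuisance. Such functions are familiar from mixture models (Lindsay, 1983).

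**Theorem 3.1.** *Assume (A3), (B1) and (B2), and let $n\ge n_0$ and $k\ge\log n$.*

*(i) We have $cn^{-1/2}\le L(n,k)\le C\{n^{-1/2}+(k/n)^{(1+\gamma)/2}\}$.*

*(ii) If $\gamma=1$ and $J_*=0$, then $L(n,k)=\mathcal O(n^{-1/2})$ if and only if $k=\mathcal O(\sqrt n)$.*

*(iii) If $\gamma=1$ and $J_*>0$, then $L(n,k)\le Cn^{-1/2}$ for all $k\le cn$.*

*The same statements hold for $L_{\rm sp}$ in the range of Theorem 2.4. They also hold if the radius $n^{-3}$ in (2) is replaced by $\sqrt{k/n}$.*

The last version covers approximately sparse and nonparametric classes. There is no threshold strictly between $\sqrt n$ and $n$. In particular, higher-order orthogonality of any fixed order (Mackey et al., 2018) cannot by itself move the threshold. It needs more information on the nuisance than its entropy.

## 4 General high-dimensional models

The upper bounds come from an inequality that needs no regression structure. Let $\mathcal A_0,\mathcal A_1$ be sets of densities. For $j\in\{0,1\}$, $a\le M_j$ and $i\le n$, let $\mathcal C_{j,a,i}\subset\mathcal A_j$ be non-empty and convex. Hypothesis $j$ states that, for some $a$, the observations are independent with densities $q_i\in\mathcal C_{j,a,i}$.

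**Theorem 4.1.** *For all $\varepsilon_0,\varepsilon_1\ge0$ there is a test with risk at most*
$$M_0^{\varepsilon_0/2}M_1^{\varepsilon_1/2}\rho^n,\qquad\rho=\sup_{\pi_0,\pi_1}\int\sqrt{m_{\pi_0,\varepsilon_0}\,m_{\pi_1,\varepsilon_1}}\,d\mu,$$
*where $\pi_j$ ranges over the finitely supported distributions on $\mathcal A_j$.*

For $\varepsilon_0=\varepsilon_1=0$ this is Le Cam's inequality, which is void when the convex hulls meet. For $M_j=e^k$ and $\varepsilon_j=1/k$, the factor in front is only $e$.

### 4.1 Discussion of the conditions

*Convexity.* For any estimating function $\psi_\beta$, the set $\{P:P\psi_\beta=0\}$ is convex. Hence Theorem 4.1 applies to M-estimation over a discretized parameter set, including misspecified models. Our lower bounds concern the conditional model (1).

*The least favourable class.* The lower bounds are worst cases over classes, or over designs. They show what can be deduced from an entropy or sparsity bound. A particular class or design may be easier.

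*Computation.* The tests are obtained from a minimax theorem and use the class $\mathcal G$. We make no claim of computational efficiency.

## 5 Examples

### 5.1 Quadratic loss

Let $W=u_1+\zeta$ and $Y=u_2+\theta\zeta+\xi$, where $\zeta,\xi$ are independent standard normal variables and $u\in\mathbb R^2$. This is the partially linear model, with the pair of regressions of $W$ and $Y$ on $x$ as nuisance.

**Proposition 5.1.** *For $n\ge n_0$ and $k\ge\log n$,*
$$\min\Big\{|\Theta|,\ 2\sinh\frac{k-k^{3/4}}n\Big\}\le L(n,k)\le2\sinh\Big(\frac kn+4\sqrt{\frac{\log n}n}\Big)+2n^{-3}.$$

Thus $L(n,k)=(2+o(1))k/n$ when $\sqrt{n\log n}\ll k\ll n$. This is the counterpart, with its exact constant, of the term $s\log p/n$ of Cai and Guo (2017).

### 5.2 Binary regression

Let $W$ be uniform on $\{0,1\}$, let $P(Y=1\mid W)=F(\theta W+u)$, and let $\Theta=\mathcal U=[-1,1]$.

**Proposition 5.2.** *(i) Let $F:[-2,2]\to(0,1)$ be twice continuously differentiable with $F'>0$. Then Theorem 3.1 applies with $\gamma=1$, and $J_*>0$ if and only if $\log F'$ is affine.*

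*(ii) Let $F(t)=1/2+t/10+|t|^{1+\gamma}/100$ with $0\le\gamma<1$. Then, for $n\ge n_0$ and $\log n\le k\le n$,*
$$L(n,k)\asymp n^{-1/2}+(k/n)^{(1+\gamma)/2}.$$

By (i), logistic and probit regression require $k=\mathcal O(\sqrt n)$ even when $W$ is randomized. The exceptions are the linear and exponential links, for which omitted covariates cause no bias (Gail et al., 1984). Part (ii) shows that smoothness of the expected loss is needed. For $\gamma=0$ the link has one kink, and no method improves on the length $\sqrt{k/n}$.

### 5.3 Absolute loss

This example illustrates infinite-dimensional sets $\mathcal Q_{\theta,u}$. Let $W$ be uniform on $\{0,1\}$ and let $\Theta=\mathcal U=[-0.1,0.1]$. Let $\mathcal F$ be the set of 1-Lipschitz densities on $[-1,1]$ with values in $[1/4,3/4]$. The set $\mathcal Q_{\theta,u}$ consists of the laws under which $Y$ given $W$ has a density in $\mathcal F$ with median $\theta W+u$.

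**Proposition 5.3.** *For $n\ge n_0$ and $\log n\le k\le n$, we have $L(n,k)\asymp n^{-1/2}+(k/n)^{5/6}$.*

Propositions 5.2 and 5.3 also hold for $L_{\rm sp}$ in the range of Theorem 2.4.

## 6 Conclusions

Under an entropy condition, the difficulty of inference is determined by a calculation for one observation. One averages over the nuisance, subject to an information budget of $k/n$, and asks how far $\theta$ can move while the average changes by only $n^{-1/2}$ in Hellinger distance. Smoothness of the loss and estimation of the nuisance score matter only through this calculation. We leave open when the bounds can be attained in polynomial time, and which designs are easier than the least favourable ones.

## A Appendix

Section A.1 collects preliminary results. The proofs for Sections 4, 2, 3 and 5 follow, in that order.

### A.1 Preliminary material

**Theorem A.1** (Le Cam, 1986, Section 16.4). *For two dominated families, the minimal risk of a test is attained. It equals $\sup\int\min(P_0,P_1)$, where $P_j$ ranges over the densities of finite mixtures from family $j$.*

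We also use $\mathrm{TV}(P,Q)^2\le1-(\int\sqrt{PQ})^2$, which gives
$$\mathrm{TV}(q^{\otimes n},q'^{\otimes n})\le\sqrt n\,H(q,q').\tag{5}$$
The next result is the standard soft covering lemma.

**Lemma A.1.** *Let $P_1,\dots,P_M$ be i.i.d. random densities with mean $\bar P$, and let $\Lambda=P_1/\bar P$. Under $\mathbb P$, draw $P_1$ and then an observation from $P_1$. For every $\tau>0$,*
$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_aP_a,\bar P\Big)\le\mathbb P(\Lambda>\tau)+\frac12\sqrt{\tau/M}.$$

*Proof.* At each sample point, the ratios $P_a/\bar P$ are i.i.d. with mean one. Split each according to whether it exceeds $\tau$. The average of the small parts has variance at most $\tau/M$. The average of the large parts has mean absolute deviation at most $2\mathbb E\Lambda1\{\Lambda>\tau\}$. Integrate against $\bar P$ and divide by two. ∎

*Proof of Lemma 2.1.* Put $b=1/(1+\varepsilon)$, and for one prior let $\delta=1-\int m$. Hölder's inequality gives
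$$m\le\bar q^{\,1-\varepsilon}(\mathbb E\sqrt q)^{2\varepsilon}\le(1-\varepsilon)\bar q+\varepsilon(\mathbb E\sqrt q)^2 .$$
With $\ell=q/\bar q$, Jensen's inequality under the weights $\ell\,d\pi$ gives
$$m/\bar q=(\mathbb E\,\ell\,\ell^{\,b-1})^{1/b}\ge\exp(-\varepsilon\,\mathbb E\,\ell\log\ell)\ge1-\varepsilon\,\mathbb E\,\ell\log\ell .$$
Since $V=1-\int(\mathbb E\sqrt q)^2$, integration yields
$$\varepsilon V(\pi)\le\delta\le\varepsilon I(\pi).\tag{6}$$
For two priors, $2(1-\int\sqrt{m_0m_1})=\|\sqrt{m_0}-\sqrt{m_1}\|^2+\delta_0+\delta_1$. Together with $m_j\le\bar q_j$, this shows that
$$1-\int\sqrt{m_0m_1}\ge\tfrac12\max\{H^2(\bar q_0,\bar q_1),\ \delta_0+\delta_1\}.\tag{7}$$
Moreover $\|\sqrt{\bar q_j}-\sqrt{m_j}\|^2\le\delta_j$, so $\|\sqrt{m_0}-\sqrt{m_1}\|^2\le3(H^2+\delta_0+\delta_1)$. Both claims now follow from (6). ∎

Note that (7) holds for any functions $0\le m_j\le\bar q_j$.

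Under (A3), $H$ is equivalent to the $L_2$-distance on the convex hull of the model. Let $\chi^2(\pi)=\mathbb E_\pi\int(q-\bar q)^2/\bar q$. We have $V\le I\le\chi^2$, and $V=\frac12\mathbb EH^2(q,q')$ for independent $q,q'\sim\pi$. Therefore, under (A3),
$$V(\pi)\asymp I(\pi)\asymp\chi^2(\pi)\asymp\mathbb E_\pi\|q-\bar q\|^2.\tag{8}$$

### A.2 Proofs for Section 4 (General high-dimensional models)

*Proof of Theorem 4.1.* Consider one hypothesis, omit its index $j$, and put $b=1/(1+\varepsilon)$. A finite mixture from it can be written as $P=\sum_aw_aP_{a,n}$, where
$$P_{a,t}=\sum_l\lambda_{a,l}\prod_{i\le t}q_{a,l,i}(z_i),\qquad q_{a,l,i}\in\mathcal C_{a,i}.$$
Here $(w_a)$ and each $(\lambda_{a,l})_l$ are probability vectors. By convexity, $P_{a,t}=P_{a,t-1}\,q_{a,t}(z_t)$ for some $q_{a,t}\in\mathcal C_{a,t}$ that depends on $z_1,\dots,z_{t-1}$.

Define
$$\tilde w_a=\frac{w_a^b}{\sum_{a'}w_{a'}^b},\qquad S_t=\Big(\sum_a\tilde w_aP_{a,t}^b\Big)^{1/b},$$
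so that $S_0=1$. Since $b\le1$ and $\sum_aw_a^b\le M^{1-b}$,
$$P\le\Big(\sum_aw_a^bP_{a,n}^b\Big)^{1/b}\le M^{\varepsilon}S_n .$$

Fix $z_1,\dots,z_{t-1}$ with $S_{t-1}>0$. Let $\pi_t$ give $q_{a,t}$ a weight proportional to $\tilde w_aP_{a,t-1}^b$. Then
$$S_t=S_{t-1}\,m_{\pi_t,\varepsilon}(z_t).$$
If $S_{t-1}=0$, then $S_t=0$.

Carry out this construction for both hypotheses. The definition of $\rho$ gives
$$\int\sqrt{S_{0,t}S_{1,t}}\,d\mu(z_t)\le\rho\sqrt{S_{0,t-1}S_{1,t-1}} .$$
Integrating over $z_n,\dots,z_1$ in turn, we obtain
$$\int\min(P_0,P_1)\le\int\sqrt{P_0P_1}\le M_0^{\varepsilon_0/2}M_1^{\varepsilon_1/2}\rho^n.\tag{9}$$
Theorem A.1 completes the proof. ∎

The derivation of (9) did not use that the functions $q$ integrate to one.

### A.3 Proofs for Section 2 (Generalized linear models)

*Proof of Theorem 2.1.* The upper bound is Theorem 4.1 with $\mathcal C_{j,g,i}=\mathcal Q_{\theta_j,g_i}$ and $\varepsilon_j=1/k$.

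For the lower bound, take priors $\pi_j$ on $\{\theta_j\}$. Put $D'=D_{1/k}(\pi_0,\pi_1)$ and $M=\lfloor e^k/2\rfloor\ge e^k/3$. For $j\in\{0,1\}$, $a\le M$ and $i\le n$, draw $(u_{j,a,i},q_{j,a,i})$ independently from $\pi_j$. Let $\mathcal G$ consist of the $2M$ vectors $(u_{j,a,i})_{i\le n}$. Then
$$\hat P_j=\frac1M\sum_a\bigotimes_iq_{j,a,i}$$
is a mixture from hypothesis $j$. We compare it with $\bar P_j=\bar q_j^{\otimes n}$ by Lemma A.1, taking $\tau=e^{(k+1)/2}$.

Let $b=k/(k+1)$. Under $\bar{\mathbb E}$, let the observations have law $\bar P_j$, independently of the draws. Then $\bar{\mathbb E}\Lambda=1$ and
$$\bar{\mathbb E}\Lambda^b=\Big(\int\bar q_j^{\,1-b}m_j^b\Big)^n\ge(1-\delta_j)^n\ge1-n\delta_j .$$
The function $\varphi(y)=by+1-b-y^b$ is non-negative on $[0,\infty)$. For $y>\tau$ we have $\varphi(y)\ge y(b-e^{-1/2})\ge y/3$. Hence
$$\mathbb P(\Lambda>\tau)=\bar{\mathbb E}\Lambda1\{\Lambda>\tau\}\le3\bar{\mathbb E}\varphi(\Lambda)\le3n\delta_j .$$

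By (7), both $\delta_0+\delta_1$ and $H^2(\bar q_0,\bar q_1)$ are at most $2D'$. Also $\sqrt{\tau/M}\le3e^{-k/4}$. Lemma A.1 and (5) give
$$\mathbb E\,\mathrm{TV}(\hat P_0,\hat P_1)\le\sqrt{2nD'}+6nD'+3e^{-k/4}.$$
Some realization satisfies the same bound. For its class, every test has risk at least $1-\mathrm{TV}(\hat P_0,\hat P_1)$. Finally let $D'$ decrease to $D$. ∎

*Proof of Theorem 2.2.* The Borel probability measures on $\mathcal A_j$ form a weakly compact set. On it, $\pi\mapsto\bar q_\pi\in L_2(\mu)$ is continuous. By (A3), so is $I(\pi)=\mathbb E\int q\log q-\int\bar q\log\bar q$. Hence $\mathcal S$ is compact.

Let $\kappa<\kappa'<\kappa^*$. By the minimax theorem there is $\lambda\in[0,1]$ with $\lambda r_0+(1-\lambda)r_1\ge\kappa^*$ on $\mathcal S$. If $\mathcal S$ is empty, take any $\lambda$. Put $\varepsilon_0=2\lambda\varepsilon$ and $\varepsilon_1=2(1-\lambda)\varepsilon$. Since $q/\bar q\in[K^{-2},K^2]$, a Taylor expansion gives $\delta_j=\varepsilon_jI(\pi_j)+\mathcal O(\varepsilon^2)$ uniformly in $\pi_j$.

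We claim that $\rho\le1-\varepsilon\kappa'$ for small $\varepsilon$. Otherwise (7) gives pairs of priors, along a sequence $\varepsilon\to0$, with
$$H^2(\bar q_0,\bar q_1)\le2\varepsilon\kappa',\qquad\lambda I(\pi_0)+(1-\lambda)I(\pi_1)\le\kappa'+\mathcal O(\varepsilon).$$
A limit point contradicts the choice of $\lambda$. Theorem 4.1 now gives $R(n,k)\le e^{\varepsilon(k-n\kappa')}\to0$.

Next let $\kappa^*<\kappa'<\kappa$. A point attaining $\kappa^*$ is a convex combination of at most three points of $\mathcal S$. Split the indices $i$ in these proportions, and repeat the construction in the previous proof with the corresponding priors on each part. Then $\bar P_0=\bar P_1$. Under $\mathbb P$, the variable $\log\Lambda$ is a sum of bounded independent terms with mean at most $n\kappa^*+\mathcal O(1)$. Lemma A.1 with $\tau=e^{n\kappa'}$ gives $\mathbb E\,\mathrm{TV}(\hat P_0,\hat P_1)\to0$. ∎

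*Proof of Theorem 2.3.* **Lower bounds.** An interval shorter than $|\theta_1-\theta_0|$ gives a test with risk at most $2\alpha<3/4$. So Theorem 2.1 gives the lower bound in (3) with $c=1/100$. By Lemma 2.1, it gives the one in (4) with $c=1/600$.

**Discretization.** Replace $\mathcal G$ by a net as in (2), and $\Theta$ by a grid of mesh at most $n^{-3}$ with $\mathcal O(n^3)$ points. By (A2), every law in (1) is within total variation $2Kn^{-2}$ of a law in the discretized model whose value of $\theta$ differs by at most $n^{-3}$. It therefore suffices to construct a confidence set of level $1-\alpha/2$ in the discretized model, and to enlarge its convex hull by $n^{-3}$ on each side. The discretized model has at most $e^{C_0k}$ pairs $(\theta,g)$.

**Upper bound in (3).** For every two grid points at distance greater than $\omega_k(4\log n/n)$, Theorem 4.1 with $\varepsilon_j=1/k$ gives a test with risk $\mathcal O(n^{-4})$. Retain the points that win all their tests. The retained set has diameter at most $\omega_k(4\log n/n)$, and it misses the true point with probability $\mathcal O(1/n)$.

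**Upper bound in (4).** We use a dyadic form of the search of Donoho and Liu (1991). Put
$$\Delta=n^{-3}+\sup_{l\ge0}2^{-l}\omega^+\big(C(1+l)/n,\ Ck/n\big),\qquad\Delta_l=2^l\Delta .$$
For integers $l\ge0$ and $t$, let $\phi_{l,t}$ be the test from Theorem 4.1 of
$$\theta\in[(t-2)\Delta_l,\,t\Delta_l]\quad\text{against}\quad\theta\in[(t+1)\Delta_l,\,(t+2)\Delta_l],$$
with both exponents equal to $\varepsilon=\min\{1,(1+l)/k\}$. If one hypothesis contains no grid point, the test decides for the other.

By the definition of $\Delta$, any two priors on these intervals violate one of the constraints in $\omega^+(C(1+l)/n,Ck/n)$. Lemma 2.1 then gives $nD_\varepsilon(\pi_0,\pi_1)\ge C\varepsilon k/2$. So the risk of $\phi_{l,t}$ is at most
$$\exp\{-(C/2-C_0)\min(1+l,k)\}.$$
The risk is zero once $\Delta_l>|\Theta|$, which leaves $\mathcal O(\log n)=\mathcal O(k)$ levels. For large $C$ the bounds sum over these levels to at most $\alpha/6$.

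For a grid point $\theta$ let $t_l=\lfloor\theta/\Delta_l\rfloor$. Retain $\theta$ if, for every $l$, the tests $\phi_{l,t_l+1}$ and $\phi_{l,t_l+2}$ accept and $\phi_{l,t_l-1}$ rejects. These decisions are correct under $\theta$, so the coverage is at least $1-\alpha/2$.

Suppose that $\theta$ and $\theta'\ge\theta+2\Delta$ are both retained. Let $l$ be the largest level with $t_l'-t_l\ge2$. The difference at level $l+1$ is at most one, so $t_l'-t_l\in\{2,3\}$. Then $\phi_{l,t'_l-1}$ both accepts and rejects, which is impossible. Hence the retained set has diameter at most $2\Delta$. ∎

*Proof of Theorem 2.4.* Choosing the supports and rounding the coefficients gives an $n^{-3}$-net of the sparse class with at most $(Cpsn^3)^{ds}\le e^{C'k}$ elements. The preceding proofs of the upper bounds apply to a net of this size.

For the lower bounds, Lemma 2.1 and (8) show that, for small $c$, it suffices to treat priors $\pi_j$ on $\{\theta_j\}$ with
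$$H^2(\bar q_0,\bar q_1)\le\frac1{100n},\qquad\chi^2(\pi_j)\le\frac{s\log p}{6n}.$$
Let $M=\lfloor p/(2ds)\rfloor$ and draw $(u_{j,a,i},q_{j,a,i})$ as in the proof of Theorem 2.1. Independently, draw labels $\sigma_i$ uniformly from $\{1,\dots,s\}$. For each $j\in\{0,1\}$, $l\le s$ and $a\le M$, include among the covariates of observation $i$ the $d$ components of $u_{j,a,i}1\{\sigma_i=l\}$. Set the remaining covariates to zero.

For each $(a_1,\dots,a_s)\in\{1,\dots,M\}^s$, the vector $g_i=u_{j,a_{\sigma_i},i}$ belongs to the sparse class. Let $\hat P_j$ be the uniform mixture of the corresponding laws $\bigotimes_iq_{j,a_{\sigma_i},i}$.

Two independent uniform index vectors agree in $N\sim\mathrm{Bin}(s,1/M)$ places. Expanding the square,
$$\mathbb E\int\frac{\hat P_j^2}{\bar q_j^{\otimes n}}=\mathbb E\Big(1+\frac Ns\chi^2(\pi_j)\Big)^n\le\mathbb E\,p^{N/6}\le\exp\Big(\frac{sp^{1/6}}M\Big)\le\exp(4dp^{-1/6}).$$
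Thus $\mathbb E\,\mathrm{TV}(\hat P_j,\bar q_j^{\otimes n})\to0$. By (5), some realization has $\mathrm{TV}(\hat P_0,\hat P_1)<1/4$. For its design, every test has risk above $3/4$. ∎

### A.4 Proofs for Section 3 (Smooth models)

*Proof of Theorem 3.1.* Condition (B1) implies (A2). We use (4), so the arguments for (i)–(iii) also apply to $L_{\rm sp}$.

**(i)** Point masses give the lower bound. For the upper bound, take $\pi_0,\pi_1,t,\Delta$ as in the definition of $\omega^+(h,v)$. Let $\bar\vartheta_j=(\bar\theta_j,\bar u_j)$ be the mean of $\vartheta$ under $\pi_j$. By (8) and (B1), $\mathbb E_j|\vartheta-\bar\vartheta_j|^2\le Cv$.

In the expansion of $q_\vartheta$ at $\bar\vartheta_j$, the linear term has mean zero. Hence $\|\bar q_j-q_{\bar\vartheta_j}\|\le Cv^{(1+\gamma)/2}$. For $\gamma=0$ this follows directly from (B1). Applying (B1) again,
$$\Delta\le|\bar\vartheta_1-\bar\vartheta_0|\le C\big(\sqrt h+v^{(1+\gamma)/2}\big).\tag{10}$$
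Insert this in (4).

**(ii)** Sufficiency follows from (i). For necessity we may pass to a subsequence with $k/\sqrt n\to\infty$. Fix $\eta>0$. Since $J_*=0$, there are $(\theta,u)$, finitely many points $u_l$ and real numbers $c_l$ such that
$$e=\partial_\theta q_{\theta,u}-\sum_lc_l(q_{\theta,u_l}-q_{\theta,u})\quad\text{satisfies}\quad\|e\|\le\eta .$$
Take a small $\Delta$, with its sign chosen so that $\theta+\Delta\in\Theta$. Let $\pi_0$, on $\{\theta\}$, give mass $(\Delta c_l)_+$ to $u_l$. Let $\pi_1$, on $\{\theta+\Delta\}$, give mass $(\Delta c_l)_-$ to $u_l$. Both put the remaining mass at $u$. Then, using (8),
$$\bar q_1-\bar q_0=\Delta e+\mathcal O_\eta(\Delta^2),\qquad I(\pi_j)=\mathcal O_\eta(|\Delta|).$$
Choose $|\Delta|=c'/(\eta\sqrt n)$, with $c'$ small and independent of $\eta$. For large $n$ these priors satisfy the constraints in $\omega^-(c/n,ck/n)$. Thus $\liminf\sqrt n\,L(n,k)\ge c'/\eta$, and $\eta$ is arbitrary.

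**(iii)** Take priors as in (i). Both intervals meet $\Theta$, so $t\in\Theta$. Put $\vartheta^*=(t,\bar u_0)$. For $v\le1$, (10) gives $\mathbb E_j|\vartheta-\vartheta^*|\le C(\sqrt h+\sqrt v)$.

By projection there is $\psi\perp\mathcal N_t$ with $\langle\psi,\partial_\theta q_{\vartheta^*}\rangle=1$ and $\|\psi\|\le1/J_*$. Since the derivative is Lipschitz,
$$\langle\psi,q_{\theta,u}-q_{\vartheta^*}\rangle=\langle\psi,q_{\theta,u}-q_{t,u}\rangle=(\theta-t)\{1+\mathcal O(|\vartheta-\vartheta^*|)\}.$$
Under both priors $|\theta-t|\le2\Delta$. Taking expectations and subtracting,
$$C\sqrt h\ge\langle\psi,\bar q_1-\bar q_0\rangle\ge\Delta\{1-C(\sqrt h+\sqrt v)\}.$$
So $\Delta\le C\sqrt h$ when $h$ and $v$ are below a small constant. For larger $h$ the same bound follows from $\Delta\le|\Theta|$. Now apply (4).

**Nets of radius $\sqrt{k/n}$.** The lower bounds persist, because more classes are allowed. It remains to recover the risk bounds for the tests $\phi_{l,t}$, now without discretizing the model.

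By (A3) and (B1), the model is a union of $e^{Ck}$ pieces with centres $(q^\circ_{a,i})_{i\le n}$, such that $\sum_iH^2(q_i,q^\circ_{a,i})\le Ck$ on piece $a$. For $0<\varepsilon\le1$ put
$$\tilde q_i=q_i\exp\{-\varepsilon H^2(q_i,q^\circ_{a,i})\}.$$
Then $\prod_iq_i\le e^{C\varepsilon k}\prod_i\tilde q_i$. Apply (9) with $\mathcal C_{j,a,i}$ the convex hull of the functions $\tilde q_i$ arising from hypothesis $j$. The minimal risk is at most $e^{C\varepsilon k}(\sup\int\sqrt{m_0m_1})^n$, where each $m_j$ has the form
$$m=\big(\mathbb E\,(\mathbb E[\tilde q\mid A])^b\big)^{1/b},\qquad b=1/(1+\varepsilon).$$
Here $A$ is a random index with centre $q_A^\circ$, and $q$ is a random density from the hypothesis, with marginal law $\pi$.

Let $\delta=1-\int m$ and $\bar q_A=\mathbb E[q\mid A]$. Since $m\le\mathbb E\tilde q\le\bar q_\pi$ and $\varepsilon H^2\le2$, we have $\delta\ge\varepsilon\,\mathbb EH^2(q,q_A^\circ)/3$. Since $\tilde q\le q$, inequality (6) gives $\delta\ge\varepsilon V(\pi')$, where $\pi'$ is the law of $\bar q_A$. The triangle inequality and convexity of $H^2$ give
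$$V(\pi)\le2V(\pi')+8\,\mathbb EH^2(q,q_A^\circ)\le26\,\delta/\varepsilon .$$
By (7), the lower bound of Lemma 2.1 therefore holds for $1-\int\sqrt{m_0m_1}$ with another constant. The dyadic construction gives the upper bound in (4) as before. ∎

### A.5 Proofs for Section 5 (Examples)

*Proof of Proposition 5.1.* The vector $Z$ is normal with mean $u$ and covariance
$$\Sigma_\theta=\begin{pmatrix}1&\theta\\\theta&1+\theta^2\end{pmatrix}.$$
Condition (A2) holds since $\Theta$ is compact. Write $|\theta_1-\theta_0|=2\sinh\kappa$. The matrix $\Sigma_{\theta_0}^{-1}\Sigma_{\theta_1}$ has determinant one and trace $2+(\theta_1-\theta_0)^2=2\cosh2\kappa$. After a linear change of coordinates, the covariances are therefore $\operatorname{diag}(1,1)$ and $\operatorname{diag}(e^{2\kappa},e^{-2\kappa})$.

Consider first the univariate normal location families with standard deviations $1$ and $\sigma=e^\kappa$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let $0<\varepsilon<1$. Hölder's inequality with exponents $2/(1\pm\varepsilon)$, followed by Jensen's inequality, gives
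$$\int\sqrt{m_0m_1}\le\Big(\int\varphi_1^{1/(1+\varepsilon)}\Big)^{\frac{1+\varepsilon}2}\Big(\int\varphi_\sigma^{1/(1-\varepsilon)}\Big)^{\frac{1-\varepsilon}2}=\sigma^{-\varepsilon/2}\big\{(1+\varepsilon)^{1+\varepsilon}(1-\varepsilon)^{1-\varepsilon}\big\}^{1/4}.$$
This is at most $e^{(\varepsilon^2-\varepsilon\kappa)/2}$. By scaling and symmetry, the same bound holds in the second coordinate. Power mixtures of product densities factorize sequentially, as $S_t$ does in Section A.2. Hence $\rho\le e^{\varepsilon^2-\varepsilon\kappa}$.

Take $\varepsilon=2\sqrt{\log n/n}$. If $\kappa\ge k/n+2\varepsilon$, Theorem 4.1 gives a test with risk at most $e^{-n\varepsilon^2}=n^{-4}$. The construction used for (3) yields the upper bound.

For the lower bound, let $n\kappa\le k-k^{3/4}$. Use the construction in the proof of Theorem 2.1 with centred normal priors on the mean, with covariances $\operatorname{diag}(e^{2\kappa}-1,0)$ and $\operatorname{diag}(0,1-e^{-2\kappa})$. The two mixtures coincide. Under each hypothesis, $\log\Lambda$ has mean $n\kappa$ and variance $n(1-e^{-2\kappa})\le2k$. With $\log\tau=k-k^{3/4}/2$, Chebyshev's inequality gives $\mathbb P(\Lambda>\tau)\le8/\sqrt k$, and $\tau/M\to0$. Lemma A.1 shows that $R(n,k)>3/4$ for large $n$. ∎

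*Proof of Proposition 5.2.* The density $q_{\theta,u}$ is an injective affine function of $(F(u),F(u+\theta))$. This gives (A3), (B1) and (B2) in both parts.

(i) Suppose that for some $\theta$ the curve $u\mapsto(F(u),F(u+\theta))$ is not contained in a line. Then its chords span the plane, so $J_*=0$. Otherwise $F'(u+\theta)/F'(u)$ does not depend on $u$ for any $\theta$, which is equivalent to $\log F'$ being affine. In that case the chords have direction $(1,e^{\lambda\theta})$ for a fixed $\lambda$. The vector $(0,F'(u+\theta))$ stays at a positive distance from this line, so $J_*>0$.

(ii) By Theorem 3.1(i), only the second term of the lower bound remains. Take $\theta_0=1/2$ and let $\pi_0$ be uniform on $u=\pm r$, so that $I(\pi_0)\le Cr^2$. The mixture has success probabilities $F(0)+r^{1+\gamma}/100$ and $F(1/2)+\mathcal O(r^2)$. It therefore equals $q_{\theta_1,u_1}$, with $u_1\asymp r^{1+\gamma}$ and $\theta_1=1/2-u_1+\mathcal O(r^2)$. Let $\pi_1$ be the point mass there. Apply (4) with $r^2=c'k/n$ for small $c'$. ∎

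*Proof of Proposition 5.3.* Conditions (A1) and (A3) are immediate. For (A2), note that the densities $1/2\pm y/4$ lie in $\mathcal F$ and have medians outside $[-0.2,0.2]$. A median in this interval can therefore be moved to any other point of it by mixing with one of them, with weight at most a constant times the distance.

**Upper bound.** Fix a value of $W$ and a prior with $V(\pi)\le v$. Let $f$ be the random conditional density and $\nu$ its median. Let $\bar f=\mathbb Ef\in\mathcal F$ have median $\bar\nu$, and put $e=\|f-\bar f\|_2$. Then $\mathbb Ee^2\le Cv$ by (8). The lower bound on the densities gives $|\nu-\bar\nu|\le Ce$, and the Lipschitz condition gives $\|f-\bar f\|_\infty\le Ce^{2/3}$. Hence
$$\int_{-1}^{\bar\nu}(\bar f-f)=\int_{\bar\nu}^{\nu}f=\bar f(\bar\nu)(\nu-\bar\nu)+\mathcal O(e^{5/3}).$$
The left side has mean zero, so $|\mathbb E\nu-\bar\nu|\le Cv^{5/6}$. The medians of two mixtures with $H^2\le h$ differ by at most $C\sqrt h$. Since $\theta$ is the difference of the two conditional medians, $\omega^+(h,v)\le C(\sqrt h+v^{5/6})$. Apply (4).

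**Lower bound.** Choose two functions:

- $A$ is odd, Lipschitz and supported in $\{1/2\le|y|\le1\}$, with $\int_{-1}^0A=-1/2$.
- $B$ is even, 1-Lipschitz and supported in $[-1,1]$, with $\int B=0$ and $B=b_0>0$ on $[-1/4,1/4]$.

For small $t$, the density $1/2+tA$ belongs to $\mathcal F$ and has median $t$. Point masses then give the term $n^{-1/2}$.

Now let $r$ be small, let $\eta=r^{2/3}$, and let $\sigma$ be a uniform random sign. Given $W=0$ and $W=1$, respectively, take the densities
$$\tfrac12+\sigma rA(y),\qquad\tfrac12+\sigma\eta B(y/\eta)+(\sigma r+2b_0r\eta)A(y).$$
Both lie in $\mathcal F$ and have median $\sigma r$. This defines a prior $\pi_0$ on $\{0\}$ with $I(\pi_0)\le C(r^2+\eta^3)\le Cr^2$. Its mixture has conditional densities $1/2$ and $1/2+2b_0r\eta A$, so it belongs to $\mathcal Q_{\theta_1,0}$ with $\theta_1=2b_0r^{5/3}$. Let $\pi_1$ be the point mass at this mixture, and apply (4) with $r^2=c'k/n$. ∎
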